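# THE COST OF THE MARKOV PROPERTY UNDER A FLOW OF MARGINAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R$ be a Markov law and let $Q$ have finite relative entropy with respect to $R$. We determine how much integrability of the density $dQ/dR$ survives when $Q$ is replaced by its Markovian projection, which has the same one-time marginals. A density in $L^p$, $1<p\le\infty$, is sent to $L\exp(c\log^{1/3}L)$, and a density in $L\log^\alpha L$, $\alpha\ge1$, is sent to $L\log^{(1+\alpha)/2}L$. The constants do not depend on $R$. Both exponents are optimal for the one-dimensional Wiener measure, where the projection is Nelson's process. We also find all finite-valued convex functions for which, whatever the Markov reference, a flow of marginals realized with finite entropy is realized by a Markov law with finite entropy. They grow like $t\log t\,\omega(\log\log t)$ with $\omega$ nondecreasing and doubling.

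## 1. Introduction

1.1. **The question.** Let $R$ be the law of a Markov process on the time interval $[0,1]$. In ([16], Section 4.4), Léonard minimizes the entropy

$$I(Q)=\int\rho^*\Big(\frac{dQ}{dR}\Big)\,dR \tag{1}$$

among the laws $Q\ll R$ with a prescribed flow of marginals $(Q_t)_{0\le t\le1}$. Here $\rho^*$ is a general convex function, and a dual criterion tells which flows can be realized with $I(Q)<\infty$. For one function, $\rho^*(t)=t\log t-t+1$, and under a constraint qualification, Theorem 4.2 of [16] adds that the minimizer is Markov.

Putting these two statements side by side, one is led to ask: *if a flow is realized with $I(Q)<\infty$, is it realized by a Markov law $P$ with $I(P)<\infty$? If not, how integrable can $dP/dR$ be made?*

1.2. **The answer.** The Markov property has a price, which can be computed. In the following table, "$L\,\phi(\log L)$" is the class of densities $Z$ with $E_R[Z\phi(\log^+Z)]<\infty$, and $\widehat Q$ is the Markovian projection of $Q$.

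| If $dQ/dR$ belongs to | then $d\widehat Q/dR$ belongs to |
|---|---|
| $L^p$, $1<p\le\infty$ | $L\exp(c\log^{1/3}L)$ |
| $L\exp(\theta\log^\kappa L)$, $0<\kappa\le1$, $\theta>0$ | $L\exp(c\log^{\kappa/(\kappa+2)}L)$ |
| $L\log^\alpha L$, $\alpha\ge1$ | $L\log^{(1+\alpha)/2}L$ |
| $L\log L\,(\log\log L)^a$, $a\ge0$ | the same class |

This holds for every Markov reference. Apart from the value of $c>0$, which we do not determine, no line can be improved for the Wiener measure on the real line, even by choosing another Markov law with the same marginals. In particular, for this reference there is a law $Q\le2R$ whose marginals are not those of any Markov law with a density in some $L^p$, $p>1$. Below $L\log L$, and for a suitable reference, there may be no absolutely continuous Markov law with the given marginals.

Here is an informal explanation of the exponents. Consider a region of width $K$ in which the log-density grows at unit rate. A particle with memory can cross it at constant speed, at a cost of order $K$. If equal numbers of particles cross in both directions, their Markovian projection diffuses inside the region and pays $K^2$. A bounded density allows this region a mass $e^{-K}$, and the diffusion stays in it for a time $m$ with probability $e^{-m/K^2}$. The product is largest when $K$ is of order $m^{1/3}$. Our upper bound says that no Markov reference allows anything worse.

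1.3. **Outline of the paper.** The results are stated in Section 2. They are Theorem 2.2 (upper bounds), Theorem 2.3 (optimality) and Theorem 2.4 (classification of entropies). Section 3 establishes the elementary properties of the projection. The three theorems are proved in Sections 4, 5 and 6.

1.4. **About the literature.** Diffusions with a prescribed flow and finite relative entropy were constructed by Carlen [5], Mikami [17], and Cattiaux and Léonard [6]. That relative entropy minimizers are Markov for a general Markov reference is shown by Baradat and Léonard [3] and by Athreya, Borkar and Gadhiwala [1]. The Markovian projection of an Itô process goes back to Krylov and to Gyöngy [10]. It is now a basic step in the computation of Schrödinger bridges [21]. Making a process Markov at finitely many times and passing to the limit is studied by Boubel and Juillet [4] and by Pitcho [19].

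The only general estimate on the projected density that we know of is the decrease of relative entropy. It gives the case $\alpha=1$ of the table. Backhoff-Veraguas and Fontbona [2] treat other costs under a flow constraint, namely expectations of time integrals of a convex function of the drift. Such costs decrease under projection by Jensen's inequality, one time at a time. That argument is not available for (1), which depends on the tail of an additive functional, and the marginals do not determine this tail.

Several of our tools are classical. The convergence in Proposition 2.1 is Csiszár's argument [7], combined with the stability of conditional independence under total variation limits [15]. We claim no novelty for this proposition. Section 4 uses Hellinger processes ([11], Chapter IV) and Nash's method [18], in the form of a weak Poincaré inequality [20]. The exponent $1/3$ comes from the same optimization as in Varopoulos's bound for random walks on groups of exponential growth [22]. The new step is Lemma 4.3, in which a weak Poincaré inequality for the Markov law is proved by following the paths of the non-Markov law. The examples use Knight's taboo process [14] and a product construction in the manner of Kakutani [12].

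1.5. **Some notations.** The state space $S$ is Polish, $\Omega=D([0,1],S)$, and $X$ is the canonical process. A *law* is a probability measure on $\Omega$. It is *Markov* if, for every $t$, $X_{[0,t]}$ and $X_{[t,1]}$ are independent given $X_t$. The reference $R$ is always a Markov law. For $Q\ll R$ we write

$$L_Q=\log\frac{dQ}{dR},\qquad L_Q^+=\max(L_Q,0),\qquad H(Q|R)=E_QL_Q .$$

We denote by $\mathcal M(Q)$ the set of Markov laws $P\ll R$ such that $P_t=Q_t$ for all $t$.

A *weight* is a continuous nondecreasing function $\psi:[0,\infty)\to[1,\infty)$ such that $\psi(2x)\le\Lambda\psi(x)$ for some $\Lambda$ and all $x$. Weights grow at most polynomially. The letters $c,C$ denote positive constants which may change from line to line.

## 2. Statement of the results

2.1. **The Markovian projection.** Let $\pi=\{t_1<\dots<t_{n-1}\}\subset(0,1)$, with $t_0=0$ and $t_n=1$. We encode a path by the sequence $(\xi_k)_{0\le k\le N}$, $N=2n$, where $\xi_0$ and $\xi_N$ are constants and

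$$\xi_{2i-1}=X_{[t_{i-1},t_i]}\quad(1\le i\le n),\qquad \xi_{2i}=X_{t_i}\quad(1\le i<n). \tag{2}$$

Let $Q^\pi$ be the law under which $(\xi_k)$ is a Markov chain and each pair $(\xi_k,\xi_{k+1})$ is distributed as under $Q$. Thus $Q^\pi$ agrees with $Q$ on each interval $[t_{i-1},t_i]$ and forgets its past at each $t_i$. Note that $Q^\emptyset=Q$ and $R^\pi=R$.

**Proposition 2.1.** *Assume that $H(Q|R)<\infty$.*

(a) *As $\pi$ is refined, the net $(Q^\pi)$ converges in total variation to a law $\widehat Q\in\mathcal M(Q)$, and $H(\widehat Q|R)\le H(Q|R)$.*

(b) *If $R$ is the Wiener measure on $\mathbb R^d$ and $Q$ has drift $\beta$, then $\widehat Q$ has drift $b(t,X_t)$, where $b(t,x)=E_Q(\beta_t\mid X_t=x)$.*

(c) *If moreover $d=1$, then $\widehat Q$ is the only element of $\mathcal M(Q)$ with finite relative entropy. It minimizes $H(\cdot|R)$ among the laws with marginals $(Q_t)$, so it is Nelson's process for this flow.*

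We call $\widehat Q$ the *Markovian projection* of $Q$.

2.2. **Upper bounds.**

**Theorem 2.2 (Integrability of the projection).** *Let $R$ be any Markov law and assume that $H(Q|R)<\infty$.*

(a) *For every weight $\psi$ there is a constant $C$, depending only on $\psi$, such that*

$$E_{\widehat Q}\big[L_{\widehat Q}^+\,\psi(L_{\widehat Q}^+)\big]\le C\Big(1+E_Q\big[L_Q^+\,\psi\big((L_Q^+)^2\big)\big]\Big).$$

(b) *For all $0<\kappa\le1$ and $\theta>0$ there are constants $c,C>0$, depending only on $\kappa$ and $\theta$, such that*

$$E_{\widehat Q}\exp\big(c\,(L_{\widehat Q}^+)^{\kappa/(\kappa+2)}\big)\le C\,E_Q\exp\big(\theta\,(L_Q^+)^\kappa\big).$$

*The same inequalities hold with $Q^\pi$ in place of $\widehat Q$, for every $\pi$.*

The first line of the table is (b) with $\kappa=1$ and, for finite $p$, $\theta=p-1$. The last two lines are (a) with $\psi(x)=(1+x)^{(\alpha-1)/2}$ and $\psi(x)=\log^a(e+x)$.

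2.3. **Optimality.**

**Theorem 2.3 (Optimality for Brownian motion).** *Let $R$ be the Wiener measure on $\mathbb R$.*

(a) *Let $\psi$ be a weight and let $\phi\ge0$ be nondecreasing, with $\limsup_{x\to\infty}\phi(x)/(x\psi(x))=\infty$. There is a law $Q\ll R$ such that*

$$E_Q\big[L_Q^+\,\psi\big((L_Q^+)^2\big)\big]<\infty\quad\text{and}\quad E_{\widehat Q}\,\phi(L_{\widehat Q}^+)=\infty .$$

(b) *For all $0<\kappa\le1$ and $\theta>0$ there are a law $Q\ll R$ and a constant $C$ such that*

$$E_Q\exp\big(\theta\,(L_Q^+)^\kappa\big)<\infty\quad\text{and}\quad E_{\widehat Q}\exp\big(C\,(L_{\widehat Q}^+)^{\kappa/(\kappa+2)}\big)=\infty .$$

*When $\kappa=1$, one can take $Q\le2R$.*

By Proposition 2.1-(c), any other element of $\mathcal M(Q)$ has infinite relative entropy.

2.4. **Stable entropies.** Let $\rho^*:[0,\infty)\to[0,\infty)$ be a finite-valued convex function which vanishes exactly at $1$, and define $I$ by (1). We say that $\rho^*$ is *stable* if, for every Polish space $S$, every Markov law $R$ and every law $Q\ll R$ with $I(Q)<\infty$, there is $P\in\mathcal M(Q)$ with $I(P)<\infty$.

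**Theorem 2.4 (Classification).** *Let $\rho^*$ be as above.*

(a) *It is stable if and only if there is a weight $\omega$ such that the ratio*

$$\frac{\rho^*(t)}{t\,\log t\ \omega(\log\log t)}$$

*stays between two positive constants as $t\to\infty$.*

(b) *If $\liminf_{t\to\infty}\rho^*(t)/(t\log t)=0$, there are a Markov law $R$ and a law $Q\ll R$ such that $I(Q)<\infty$ and $\mathcal M(Q)=\emptyset$.*

*Comment about the minimizer.* For a general reference, Theorem 2.2 fails if $\widehat Q$ is replaced by the minimizer of the relative entropy. Take $S=\mathbb Z/j\mathbb Z$, $j\ge2$, and paths equal to $x$ on $[0,\frac12)$ and to $y\in\{x,x+1\}$ on $[\frac12,1]$. Every law on these paths is Markov. Let $R(x,y)$ be proportional to $1$ if $y=x+1$, to $2$ if $y=x\ne0$, and to $2^{1-j}$ at $(0,0)$. The uniform law $Q$ on the pairs $(x,x+1)$ satisfies $Q\le3R$.

The laws on these paths with the same marginals as $Q$ give mass $s/j$ to each $(x,x)$ and $(1-s)/j$ to each $(x,x+1)$. Since $\prod_xR(x,x)=\prod_xR(x,x+1)$, the minimizer has $s=\frac12$. It gives mass $1/(2j)$ to the point $(0,0)$, where its density is at least $2^{j-1}$. Hence there is no uniform bound beyond $L\log L$ for the minimizer.

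## 3. The proof of Proposition 2.1

3.1. **Convergence.** Put $Z=dQ/dR$ and $z_k=E_R(Z\mid\xi_k)$. For odd $k$, Bayes' formula shows that the transition from $\xi_{k-1}$ to $\xi_k$ under $Q^\pi$ has density $z_k/z_{k-1}$ with respect to the one under $R$. For even $k$ both transitions are the same deterministic map. Therefore $Q^\pi\ll R$, and on the set where all the $z_k$ are positive, which carries $Q^\pi$,

$$L_{Q^\pi}=\sum_{k}l_k,\qquad l_k=\begin{cases}\log z_k-\log z_{k-1}&\text{if $k$ is odd,}\\0&\text{if $k$ is even.}\end{cases} \tag{3}$$

Each $l_k$ is a function of $\xi_k$. It is $Q$-integrable because $H(Q|R)<\infty$.

Let $\pi\subset\pi'$. The laws $Q^\pi$, $Q^{\pi'}$ and $Q$ agree on every interval of $\pi'$. By (3), $Q^\pi\ll Q^{\pi'}$ and $E_{Q^\pi}L_{Q^{\pi'}}=H(Q^{\pi'}|R)$. Hence

$$H(Q^\pi|R)=H(Q^\pi|Q^{\pi'})+H(Q^{\pi'}|R).$$

So $H(Q^\pi|R)$ decreases along the net, and by Pinsker's inequality the densities form a Cauchy net in $L^1(R)$. The limit $\widehat Q$ has the marginals of $Q$, and $H(\widehat Q|R)\le H(Q|R)$ by lower semicontinuity.

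By (3) with $\pi=\{t\}$, a law with density $Y$ is Markov at time $t$ if and only if

$$Y\,E_R(Y\mid X_t)=E_R(Y\mid X_{[0,t]})\,E_R(Y\mid X_{[t,1]}),\quad R\text{-a.s.}$$

This holds for $Q^\pi$ as soon as $t\in\pi$, and it passes to $L^1$ limits. This proves (a).

3.2. **A short reminder about drifts.** Let $R$ be the Wiener measure and $H(P|R)<\infty$. By Girsanov's theory [9], there is a predictable *drift* $\beta^P$ such that $E_P\int_0^1|\beta^P_t|^2dt<\infty$ and $X-\int_0^\cdot\beta^P_tdt$ is a $P$-Brownian motion. Two such laws whose drifts are given by the same function $b(t,X_t)$ coincide ([13], Proposition 5.3.10).

By Lebesgue's differentiation theorem, for almost every $t$,

$$\beta_t^P=\lim_{h\downarrow0}h^{-1}E_P(X_{t+h}-X_t\mid X_{[0,t]})\quad\text{in }L^2(P).$$

Consequently, if $P$ is Markov, its drift has the form $b(t,X_t)$.

Finally, let $d=1$, $f\in C_c^\infty((0,1)\times\mathbb R)$ and $F(t,x)=\int_{-\infty}^xf(t,y)\,dy$. Itô's formula gives

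$$E_P\int f(t,X_t)\beta^P_t\,dt=-\iint\Big(\partial_tF+\tfrac12\partial_xf\Big)(t,x)\,P_t(dx)\,dt. \tag{4}$$

The right-hand side depends only on the marginals of $P$, and it does so linearly.

3.3. **Identification.** Let $f$ be bounded and continuous with values in $\mathbb R^d$, and let $Y=\int_0^1f(t,X_t)\cdot dX_t$. Since $Y$ is $R$-a.s. a sum of functions of the $\xi_k$, we have $E_{Q^\pi}Y=E_QY$. The entropies $H(Q^\pi|R)$ are bounded and $Y$ has all its exponential moments under $R$. So the variables $Y\,dQ^\pi/dR$ are uniformly integrable, and $E_{\widehat Q}Y=E_QY$. This reads

$$E_{\widehat Q}\int f(t,X_t)\cdot\beta_t^{\widehat Q}\,dt=E_Q\int f(t,X_t)\cdot\beta_t\,dt .$$

As $\widehat Q$ is Markov, (b) follows.

When $d=1$, (4) shows that all elements of $\mathcal M(Q)$ with finite relative entropy have the same drift function, so they coincide. If $Q'$ has the marginals of $Q$ and finite relative entropy, then $\widehat{Q'}=\widehat Q$, whence $H(\widehat Q|R)\le H(Q'|R)$. This proves (c). $\square$

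## 4. The proof of Theorem 2.2

By Proposition 2.1 and Fatou's lemma, it is enough to treat $P=Q^\pi$ for a fixed $\pi$, with constants independent of $\pi$. We work with the sequence (2) and put $\mathcal F_k=\sigma(\xi_0,\dots,\xi_k)$. A function of a pair $(\xi_k,\xi_{k+1})$ has the same expectation under $P$ and $Q$, which we denote by $E$.

4.1. **Two additive functionals.** For $0\le k<N$ we consider three conditional laws of $\xi_{k+1}$:

- $q_k$ is its law given $\mathcal F_k$ under $Q$;
- $p_k=E_Q(q_k\mid\xi_k)$ is its law given $\xi_k$ under $Q$, which is the transition kernel of $P$;
- $r_k$ is its law given $\mathcal F_k$ under $R$, which depends only on $\xi_k$.

Reading the sequence backwards, we get the analogous conditional laws $\tilde q_k,\tilde p_k,\tilde r_k$ of $\xi_{k-1}$, for $0<k\le N$. The reversed sequence is still a Markov chain under $P$ and under $R$.

Let $h$ be the Hellinger distance:

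$$h^2(\mu,\nu)=\frac12\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2=1-\int\sqrt{d\mu\,d\nu}.$$

Let $Z_k=E_R(Z\mid\mathcal F_k)$, and define

$$\lambda_k=\log(Z_k/Z_{k-1}),\qquad\eta_k=h^2(q_k,r_k),\qquad\tilde\eta_k=h^2(\tilde q_k,\tilde r_k),$$

with $\lambda_0=\eta_N=\tilde\eta_0=0$. Thus $L_Q=\sum_k\lambda_k$. We set

$$\alpha_k=\eta_k+\tilde\eta_k+\tfrac12(\lambda_k-2)^+,\qquad a_k=E_Q(\alpha_k\mid\xi_k),\qquad B=\sum_{k=0}^N\alpha_k,\qquad A=\sum_{k=0}^Na_k .$$

The next lemma says that $L_Q$ controls $B$ under $Q$, and that $A$ controls $L_P$ under $P$.

**Lemma 4.1.** *We have*

(a) $E_Q\exp(B/3-L_Q/2)\le1$. *In particular, $E_PA=E_QB<\infty$.*

(b) $E_Q\big(h^2(q_k,p_k)\mid\xi_k\big)\le4a_k$ *and* $E_Q\big(h^2(\tilde q_k,\tilde p_k)\mid\xi_k\big)\le4a_k$.

(c) $E_P\exp(L_P/2-7A)\le1$.

*Proof.* (a) Since $e^{\lambda_{k+1}}=dq_k/dr_k$, we have

$$E_Q(e^{-\lambda_{k+1}/2}\mid\mathcal F_k)=1-\eta_k\le e^{-\eta_k}.$$

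By successive conditioning, $E_Q\exp(\sum\eta_k-L_Q/2)\le1$. The same holds for $\sum\tilde\eta_k$ by time reversal. Next, $E_Q(e^{-\lambda_{k+1}}\mid\mathcal F_k)\le1$, and for every real $\lambda$,

$$e^{(\lambda-2)^+/2-\lambda/2}=\max(e^{-\lambda/2},e^{-1})\le\tfrac12(1+e^{-\lambda}).$$

Hence $E_Q\exp(\sum\frac12(\lambda_k-2)^+-L_Q/2)\le1$. Hölder's inequality combines these three bounds, and Jensen's inequality then gives $E_QB\le\frac32H(Q|R)$.

(b) As $h^2$ is convex and $r_k$ depends only on $\xi_k$,

$$h^2(p_k,r_k)\le E_Q(\eta_k\mid\xi_k). \tag{5}$$

It remains to use $h^2(q_k,p_k)\le2\eta_k+2h^2(p_k,r_k)$. The backward bound is proved in the same way.

(c) Let $k$ be odd and let $F\ge0$ be a function of $\xi_k$. The Markov property of $R$ gives $E_R(Z_{k-1}\mid\xi_k)=z_{k-1}$, and $Z_k$ vanishes $R$-a.s. where $z_k$ does. Therefore

$$E_Q[Fe^{-\lambda_k}]=E_R[FZ_{k-1};Z_k>0]\le E_R[FZ_{k-1};z_k>0]=E_R[Fz_{k-1};z_k>0]=E_Q[Fe^{-l_k}].$$

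This means that $E_Q(e^{-\lambda_k}\mid\xi_k)\le e^{-l_k}$. As $x\mapsto(-\log x-2)^+$ is convex and nonincreasing, we get

$$(l_k-2)^+\le E_Q\big((\lambda_k-2)^+\mid\xi_k\big). \tag{6}$$

This is trivial for even $k$. Both (5) and (6) involve only $\xi_k$, so they also hold $P$-a.s.

For all $y\ge0$,

$$y^2\min(y,e)\le1+\tfrac32(y^2-1)+\tfrac72(y-1)^2 .$$

Indeed, for $y\le e$ this follows from $y^3=1+\frac32(y^2-1)+(y+\frac12)(y-1)^2$. For $y\ge e$, the difference of the two sides is $(5-e)y^2-7y+3$, which is increasing there. Take $y=(dp_k/dr_k)^{1/2}$ and integrate against $r_k$. This gives

$$E_P\big(e^{\min(l_{k+1},2)/2}\mid\mathcal F_k\big)\le1+7h^2(p_k,r_k).$$

Hence $E_P\exp\big(\sum\frac12\min(l_k,2)-7\sum h^2(p_k,r_k)\big)\le1$. By (3), (5) and (6), the exponent is at least $L_P/2-7A$. $\square$

4.2. **A quadratic functional.** We now compare the tail of $A$ under $P$ with the tail of $B$ under $Q$. Let $A_{>k}=\sum_{j>k}a_j$ and $A_{<k}=\sum_{j<k}a_j$. For $t\in\mathbb R$ and $m\ge0$ we define

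$$G_k(t)=P(A_{>k}>t\mid\xi_k),\qquad u(m)=\sum_{k=0}^NE\int_{m-a_k}^mG_k(t)^2\,dt .$$

We define $\tilde G_k$ and $\tilde u$ in the same way, with $A_{<k}$ in place of $A_{>k}$. Clearly $u,\tilde u\le E_QB$.

**Lemma 4.2.** *For all $m\ge0$, we have $E_P(A-2m)^+\le\sqrt{u(m)\tilde u(m)}$.*

*Proof.* The number $(A-2m)^+$ is the length of the set of points of $[0,A]$ at distance more than $m$ from both ends. Cutting $[0,A]$ into consecutive intervals of lengths $a_0,\dots,a_N$, we obtain

$$(A-2m)^+=\sum_k\int_0^{a_k}\mathbf 1_{\{A_{<k}+a_k-s>m\}}\mathbf 1_{\{A_{>k}+s>m\}}\,ds .$$

Under $P$, the variables $A_{<k}$ and $A_{>k}$ are independent given $\xi_k$. The expectation is therefore $\sum_kE\int_0^{a_k}\tilde G_k(m-a_k+s)\,G_k(m-s)\,ds$, and we apply the Cauchy–Schwarz inequality. $\square$

4.3. **The main estimate.**

**Lemma 4.3.** *There is a universal constant $C_0$ such that, for all $K\ge1$ and $m,s\ge0$,*

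$$u(m+s)\le e^{-s/(C_0K^2)}\,u(m)+2E_Q(B-K)^+ . \tag{7}$$

*The same holds for $\tilde u$.*

*Proof.* By the time symmetry of Lemma 4.1-(b), it is enough to treat $u$. For $m\ge0$ we put

$$f_k=G_k(m-a_k),\qquad g_k=G_k(m),\qquad\mathcal E=\mathcal E(m)=\sum_{k=0}^NE(f_k^2-g_k^2),\qquad V=\sum_{k=0}^NE(a_kf_k^2).$$

The variables $f_k$ and $g_k$ are functions of $\xi_k$, with $0\le g_k\le f_k\le1$ and $g_N=0$. We have $u(m)\le V<\infty$. By Fubini's theorem, $u$ is absolutely continuous and $u'(m)=-\mathcal E(m)$ almost everywhere. So (7) follows, by Gronwall's lemma, from the weak Poincaré inequality

$$V\le C_0K^2\,\mathcal E+2E_Q(B-K)^+, \tag{8}$$

which we now prove.

Let $f_*=\max_kf_k\le1$. By the definition of $a_k$,

$$V=E_Q\sum_k\alpha_kf_k^2\le E_Q(Bf_*^2)\le K\,E_Qf_*^2+E_Q(B-K)^+ . \tag{9}$$

Thus we need a maximal inequality under $Q$ for a process built from $P$.

The Markov property of $P$ gives $g_k=\int f_{k+1}\,dp_k$. With $\Delta_k=f_{k+1}-g_k$, it follows that $E\Delta_k^2=Ef_{k+1}^2-Eg_k^2$, so that

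$$\sum_{k<N}E\Delta_k^2\le\mathcal E. \tag{10}$$

The increment $\Delta_k$ is centered under $p_k$, but in general not under $q_k$. Let $d_k=E_Q(\Delta_k\mid\mathcal F_k)=\int\Delta_k\,d(q_k-p_k)$. Writing $dq_k-dp_k=(\sqrt{dq_k}-\sqrt{dp_k})(\sqrt{dq_k}+\sqrt{dp_k})$, we get

$$|d_k|\le2\,h(q_k,p_k)\Big(\int\Delta_k^2\,d(q_k+p_k)\Big)^{1/2}.$$

The last integral has $Q$-expectation $2E\Delta_k^2$. Since $g_k$ depends only on $\xi_k$, Lemma 4.1-(b) gives $\sum_kE_Q[g_k^2h^2(q_k,p_k)]\le4V$. By the Cauchy–Schwarz inequality and (10),

$$E_Q\sum_{k<N}g_k|d_k|\le2\sqrt{4V}\sqrt{2\mathcal E}\le6\sqrt{V\mathcal E}. \tag{11}$$

Consider the $Q$-martingale $M_k=\sum_{j<k}g_j(\Delta_j-d_j)$. Davis' inequality [8] bounds $E_Q\max_k|M_k|$ by a universal constant times $E_Q(\sum_k(M_{k+1}-M_k)^2)^{1/2}$. Since $g_j\le f_*$, we deduce from (10) that

$$E_Q\max_k|M_k|\le C\,E_Q\Big[f_*\Big(\sum_{j<N}(\Delta_j-d_j)^2\Big)^{1/2}\Big]\le C\sqrt{\mathcal E\;E_Qf_*^2}. \tag{12}$$

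Now $g_j^2-f_{j+1}^2\le-2g_j\Delta_j$ and $g_N=0$. Hence, for every $k$,

$$f_k^2=\sum_{j=k}^N(f_j^2-g_j^2)+\sum_{j=k}^{N-1}(g_j^2-f_{j+1}^2)\le\sum_{j=0}^N(f_j^2-g_j^2)+2\sum_{j<N}g_j|d_j|+4\max_j|M_j| .$$

We take the maximum over $k$ and integrate against $Q$. Using (11) and (12), and absorbing the term which contains $E_Qf_*^2$, we obtain

$$E_Qf_*^2\le C\big(\mathcal E+\sqrt{V\mathcal E}\big).$$

Inserted in (9), this gives $V\le\frac12V+CK^2\mathcal E+E_Q(B-K)^+$, because $K\ge1$. This is (8). $\square$

4.4. **Collecting the results.** Let $\zeta=(B/3-L_Q/2)^+$ and $\zeta'=(L_P/2-7A)^+$. By Lemma 4.1,

$$B\le\tfrac32L_Q^++3\zeta,\quad E_Qe^\zeta\le2,\qquad L_P^+\le14A+2\zeta',\quad E_Pe^{\zeta'}\le2. \tag{13}$$

*Proof of (a).* Let $\Lambda\ge1$ be a doubling constant for $\psi$. Choose $\epsilon>0$ such that $\exp(-1/(2C_0\epsilon^2))=1/(2\Lambda)$. Put $B_1=B+1$ and $\Theta(K)=E_Q[B_1;B_1>K]$. For every $m>0$,

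$$u(m)\le\frac1{2\Lambda}\,u(m/2)+2\,\Theta(\epsilon\sqrt m).$$

If $\epsilon\sqrt m\ge1$, this follows from (7) with $K=\epsilon\sqrt m$. Otherwise it follows from $u\le E_QB$. As $u$ is bounded, the inequality can be iterated indefinitely. The same applies to $\tilde u$, so Lemma 4.2 gives

$$E_P(A-2m)^+\le2\sum_{j\ge0}(2\Lambda)^{-j}\,\Theta\big(\epsilon\sqrt{2^{-j}m}\big).$$

Integrating against the measure $d\psi(m)$, we find

$$E_P\Big[\frac A2\big(\psi(A/4)-\psi(0)\big)\Big]\le2\sum_{j\ge0}(2\Lambda)^{-j}E_Q\big[B_1\psi(2^jB_1^2/\epsilon^2)\big]\le C\,E_Q\big[B_1\psi(B_1^2)\big].$$

Since $E_PA=E_QB$, it follows that $E_P[A\psi(A)]\le C\,E_Q[B_1\psi(B_1^2)]$. The functions $x\psi(x)$ and $x\psi(x^2)$ are nondecreasing and doubling. They are therefore subadditive up to a constant factor, and of polynomial growth. We conclude with (13).

*Proof of (b).* We may assume that $\theta\le1$. Let $\Xi=E_Q\exp(\theta(L_Q^+)^\kappa)\ge1$ and $\kappa'=\kappa/(\kappa+2)$. By (13), $B^\kappa\le3[(L_Q^+)^\kappa+\zeta+1]$, and the Cauchy–Schwarz inequality gives $E_Q\exp(\theta B^\kappa/6)\le3\Xi$. Hence

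$$E_Q(B-K)^+\le C\,\Xi\,e^{-cK^\kappa},\qquad K\ge0 .$$

For $m\ge1$ we apply (7) between $0$ and $m$, with $K=m^{1/(\kappa+2)}$. Since $m/K^2=K^\kappa=m^{\kappa'}$, both $u(m)$ and $\tilde u(m)$ are at most $C\,\Xi\exp(-cm^{\kappa'})$. By Lemma 4.2,

$$P(A>2m+1)\le E_P(A-2m)^+\le C\,\Xi\,\exp(-cm^{\kappa'}).$$

So $E_P\exp(cA^{\kappa'})\le C\,\Xi$ for a smaller $c$. By (13), $(L_P^+)^{\kappa'}\le14(A^{\kappa'}+\zeta'+1)$, and one more use of the Cauchy–Schwarz inequality completes the proof. $\square$

## 5. The proof of Theorem 2.3

We shall use the following bound, which comes from the martingale attached to the first Dirichlet eigenfunction. A Brownian motion started in an interval of length $\ell$, at distance $\delta$ from its boundary, stays in the interval during a time $s$ with probability at least

$$\sin(\pi\delta/\ell)\,\exp\big(-\pi^2s/(2\ell^2)\big). \tag{14}$$

5.1. **An oscillating trap.** Let $K\ge10$, $K^2\le T\le K^3$ and $|x_0|\le\sqrt{KT}$. In this subsection the time interval is $[0,5T]$ and $R$ is the Wiener measure on it. Put $\mu(t)=x_0+\sin t$. The *trap* is the space-time region

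$$U=\{(t,x):\ 2T<t<3T,\ |x-\mu(t)|<K\}.$$

**Lemma 5.1.** *There are a universal constant $C_1\ge1$ and a law $Q^\circ$ with the following properties.*

(a) *$Q^\circ\le e^{C_1K}R$, and $Q^\circ$-a.s. $|X_t-x_0|<3\sqrt T$ for all $t\ge T/4$.*

(b) *Let $Q=\varepsilon Q^\circ+(1-\varepsilon)Q'$, where $0<\varepsilon\le1$, $H(Q'|R)<\infty$, and $Q'$-almost no path meets $U$. Then every $P\in\mathcal M(Q)$ with finite relative entropy satisfies*

$$P(L_P>T/48)\ge\frac{\varepsilon K}{3T}\,e^{-5T/K^2}-2e^{-T/48}. \tag{15}$$

*Proof.* *Step 1: one crossing.* Fix $\sigma\in\{-1,1\}$ and $\tau\in[T,4T]$. Put

$$\tau_\pm=\tau\pm2K,\qquad\gamma(t)=\mu(t)+\sigma(t-\tau),\qquad Y=X-\gamma .$$

The two intervals $O_{\pm1}=x_0\pm(K+1,3\sqrt T)$ lie on either side of the trap. Our particle will wait in $O_{-\sigma}$, follow $\gamma$ during $[\tau_-,\tau_+]$, and then remain in $O_\sigma$. Let

$$\Omega_-=\{X_t\in O_{-\sigma}\text{ for }T/4\le t\le\tau_-\},\qquad \Omega_+=\{X_t\in O_\sigma\text{ for }\tau_+\le t\le5T\}.$$

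Define $k_\pm$ by $k_-(x)\,dx=R(\Omega_-,X_{\tau_-}\in dx)$ and $k_+(x)=R(\Omega_+\mid X_{\tau_+}=x)$. We set

$$\frac{dQ^{\tau,\sigma}}{dR}=\frac{\mathbf 1_{\Omega_-}}{k_-(X_{\tau_-})}\ \Gamma\ \frac{\mathbf 1_{\Omega_+}}{k_+(X_{\tau_+})},$$

where

$$\Gamma=\mathbf 1_{\{|Y|<1\text{ on }[\tau_-,\tau_+]\}}\cos\Big(\frac{\pi Y_{\tau_-}}2\Big)\cos\Big(\frac{\pi Y_{\tau_+}}2\Big)\exp\Big(\frac{\pi^2K}2+\int_{\tau_-}^{\tau_+}\dot\gamma\,dY+\frac12\int_{\tau_-}^{\tau_+}\dot\gamma^2dt\Big).$$

The first factor of the density gives $X_{\tau_-}$ the Lebesgue measure on $O_{-\sigma}$ as its distribution. The last factor has conditional expectation $1$ given the path up to $\tau_+$. In $\Gamma$, the two integrals form the Cameron–Martin density which turns $Y$ into a Brownian motion, and the other terms form the ground state transform on $(-1,1)$.

Hence $Q^{\tau,\sigma}$ is a probability measure under which $Y$ is, on $[\tau_-,\tau_+]$, the stationary taboo process. That is, $Y_t$ has density $w(y)=\cos^2(\pi y/2)\mathbf 1_{\{|y|<1\}}$, and the drift of $X$ is

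$$\cos t+\sigma+\frac{w'(Y_t)}{2w(Y_t)}. \tag{16}$$

*Step 2: proof of (a).* We have $|\dot\gamma|\le2$ and $|\ddot\gamma|\le1$. On $\{\Gamma>0\}$, an integration by parts gives $\int\dot\gamma\,dY\le4+4K$, so that $\Gamma\le e^{18K}$.

On the same event, $X_{\tau_\pm}$ lies in $O_{\pm\sigma}$, at distance at least $1$ from the boundary. The length of these intervals is between $\sqrt T$ and $3\sqrt T$, so (14) gives $k_+(X_{\tau_+})\ge cT^{-1/2}$. The density of $X_{T/4}$ under $R$ is at least $cT^{-1/2}e^{-8K}$ on $O_{-\sigma}$. By (14) and the symmetry of the killed heat kernel, $k_-(X_{\tau_-})\ge cT^{-1}e^{-8K}$.

As $T\le K^3$, we get $Q^{\tau,\sigma}\le e^{C_1K}R$. Therefore the law

$$Q^\circ=\frac1{6T}\sum_{\sigma=\pm1}\int_T^{4T}Q^{\tau,\sigma}\,d\tau$$

satisfies (a).

*Step 3: the Markov drift in the trap.* Let $2T\le t\le3T$ and $|x-\mu(t)|<K$. Under $Q^{\tau,\sigma}$, such a point can only be visited when $|t-\tau|\le2K$. As $\tau$ runs over this range, which is contained in $[T,4T]$, the variable $y=x-\mu(t)-\sigma(t-\tau)$ covers $(-1,1)$ at unit speed. Since $\int w=1$, the density of $Q^\circ_t$ at $x$ is $1/(3T)$.

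Take $f\in C_c^\infty(U)$, apply (4) to each $Q^{\tau,\sigma}$, and average. By (16), and because $\int w'=0$, the right-hand side of (4) for $Q^\circ$ equals

$$\iint f(t,x)\,\frac1{6T}\sum_{\sigma=\pm1}\int\Big[(\cos t+\sigma)w(y)+\tfrac12w'(y)\Big]dy\,dx\,dt=\frac1{3T}\iint f(t,x)\cos t\,dx\,dt .$$

For $Q'$, both sides of (4) vanish.

Now let $P\in\mathcal M(Q)$ have finite relative entropy, and let $b(t,X_t)$ be its drift. Its marginals have density $\varepsilon/(3T)$ on $U$, so (4) gives $\iint fb\,dx\,dt=\iint f\cos t\,dx\,dt$. Hence $b(t,x)=\cos t$ almost everywhere on $U$.

*Step 4: proof of (b).* Let $W=X-\int_0^\cdot b(t,X_t)\,dt$, which is a $P$-Brownian motion, and let

$$G=\Big\{|X_{2T}-\mu(2T)|<K/2,\ \sup_{2T\le t\le3T}|W_t-W_{2T}|<K/2\Big\}.$$

By Step 3 and (14), $P(G)\ge\frac{\varepsilon K}{3T}e^{-5T/K^2}$. As long as the path is in $U$, the processes $X-\mu$ and $W$ have the same increments. So, on $G$, the path stays in $U$ during the whole interval $(2T,3T)$, where $dX_t=\cos t\,dt+dW_t$.

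Let $v=\int_{2T}^{3T}\cos^2t\,dt\ge T/3$, and consider the event $G'=\{\int_{2T}^{3T}\cos t\,dX_t\ge v/2\}$. The Gaussian tail bound gives

$$R(G')\le e^{-v/8}\le e^{-T/24},\qquad P(G\setminus G')\le P\Big(\int_{2T}^{3T}\cos t\,dW_t<-v/2\Big)\le e^{-T/24}.$$

Moreover $P(G',L_P\le T/48)\le e^{T/48}R(G')\le e^{-T/48}$. Subtracting the last two probabilities from $P(G)$ gives (15). $\square$

5.2. **Superposing the traps.** Let $K_n\ge80n^2$, $K_n^2\le T_n\le K_n^3$ and $0<\varepsilon_n\le2^{-n}$, for $n\ge1$. Apply Lemma 5.1 with $K_n$, $T_n$ and $x_0=4n\sqrt{5T_n}$, and bring the result back to the time interval $[0,1]$ by Brownian scaling.

This gives a law $Q^{(n)}\le e^{C_1K_n}R$ whose paths stay in $(4n-2,4n+2)$ after time $1/20$. Its trap lies in the same strip, between the times $2/5$ and $3/5$. Let also $Q^{(0)}=R(\,\cdot\mid\sup X<2)$, so that $Q^{(0)}\le2R$, and put

$$Q=\Big(1-\sum_{n\ge1}\varepsilon_n\Big)Q^{(0)}+\sum_{n\ge1}\varepsilon_nQ^{(n)} .$$

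The components are mutually singular, and none of them meets the trap of another. Hence, for $n\ge1$,

$$L_Q\le C_1K_n+\log\varepsilon_n,\quad Q^{(n)}\text{-a.s.} \tag{17}$$

Provided that $H(Q|R)<\infty$, the bound (15) holds for $P=\widehat Q$ with each triple $(K_n,T_n,\varepsilon_n)$.

*Proof of (a).* Take $T_n=K_n^2$ and $\varepsilon_n=2^{-n}/(K_n\psi(K_n^2))$. By (17) and the doubling property, $E_Q[L_Q^+\psi((L_Q^+)^2)]<\infty$ for any choice of the $K_n$. Put $x_n=K_n^2/48$. As $\psi$ grows at most polynomially, (15) gives

$$\widehat Q(L_{\widehat Q}>x_n)\ge\frac{c\,2^{-n}}{x_n\psi(x_n)}$$

as soon as $K_n$ is large enough, with $c$ depending only on $\psi$. We can also choose $K_n$ so that $\phi(x_n)\ge4^nx_n\psi(x_n)$. Then $E_{\widehat Q}\phi(L^+_{\widehat Q})\ge c\,2^n$ for all $n$.

*Proof of (b).* Take

$$K_n=(80n^2)^{1/\kappa},\qquad T_n=K_n^{2+\kappa},\qquad\varepsilon_n=2^{-n}\exp\big(-(1+\theta)C_1K_n^\kappa\big).$$

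By (17), $E_Q\exp(\theta(L_Q^+)^\kappa)<\infty$, and $Q\le2R$ if $\kappa=1$. By (15), for large $n$,

$$\widehat Q(L_{\widehat Q}>T_n/48)\ge\exp(-CK_n^\kappa)=\exp\big(-CT_n^{\kappa/(\kappa+2)}\big).$$

The exponential moment in (b) is therefore infinite for a large enough constant. $\square$

## 6. The proof of Theorem 2.4

Put $\phi(x)=e^{-x}\rho^*(e^x)$ for $x\ge0$. This function is continuous, and positive on $(0,\infty)$. It is nondecreasing because $\rho^*(t)/(t-1)$ and $(t-1)/t$ are nondecreasing on $(1,\infty)$. Let $J(Q)=E_Q\phi(L_Q^+)$. Since $0\le I(Q)-J(Q)\le\rho^*(0)$, we may work with $J$ instead of $I$.

6.1. **A chain with three states.** We regard chains in discrete time as step functions in $\Omega$.

**Lemma 6.1.** *Let $j\ge2$ be an integer and $k\ge2$ a real number. There are a Markov chain $R$ on $\{0,1,2\}$, a law $Q\ll R$ and an event $G$ such that:*

(a) *$L_Q\le jk$ on one path, called the long path, which has $Q$-probability $1/(j+1)$, and $L_Q\le2e^{-k}$ elsewhere;*

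(b) *$R(G)\le e^{-k}$, and every $P\in\mathcal M(Q)$ satisfies $P(G)\ge1/12$ and $L_P\ge k-2$ on $G$.*

*Proof.* The times are $0,\dots,j$, and the states are called unborn, alive and dead. Under $R$ the birth time is uniform on $\{0,\dots,j-1\}$. At each step a living particle survives with probability $e^{-k}$, and otherwise it dies for ever.

Let $Q$ be uniform on $j+1$ paths: the long path, which is alive at all times, and for each $0\le i<j$ the path which is alive at time $i$ only. Its density is at most $e^{jk}$ on the first and at most $(1-e^{-k})^{-1}$ on the others. This gives (a).

For a law $P\ll R$, the marginals determine the probability of a birth and of a death at each step. So if $P\in\mathcal M(Q)$ and $i<j$, a birth occurs at time $i$ with probability at least $1/(j+1)$. The particle is alive at time $i$ with probability $2/(j+1)$, and it dies between $i$ and $i+1$ with probability $1/(j+1)$. As $P$ is Markov, a living particle survives each step with probability $1/2$.

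Let $G$ consist of the $j-1$ paths which are born at some time $i\le j-2$, alive at $i+1$ and dead at $i+2$. Each of them has $P$-probability at least $1/(4(j+1))$ and $R$-probability at most $e^{-k}/j$. This gives (b). $\square$

6.2. **Proof of (b).** The assumption is that $\liminf_{x\to\infty}\phi(x)/x=0$. Let $k_n=n+1$ and $x_0=1$. We choose $x_n$ inductively so that, with $j_n=\lfloor x_n/(2k_n)\rfloor$,

$$j_n\ge2^n,\qquad\phi(x_n)\le2^{-n}j_n,\qquad x_n\ge2\Big(1+\sum_{1\le i<n}j_ik_i\Big).$$

Run the chain of Lemma 6.1 with parameters $(j_n,k_n)$ on the interval $[1-2^{1-2n},1-2^{-2n})$, with its states multiplied by $2^{-n}$. Put $X=0$ at all other times. The resulting paths are càdlàg. Let $R$ and $Q$ be the corresponding product laws, so that $R$ is Markov.

Let $\nu$ be the last index at which the long path occurs, with $\nu=0$ if there is none. Under $Q$ it is finite by the Borel–Cantelli lemma, and $Q(\nu=n)\le1/j_n$. The likelihood ratios of the first $n$ chains are $Q$-a.s. bounded, uniformly in $n$, by $\exp(1+\sum_{i\le\nu}j_ik_i)\le e^{x_\nu}$. Hence $Q\ll R$ and

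$$J(Q)\le E_Q\phi(x_\nu)\le\phi(1)+\sum_n2^{-n}<\infty .$$

Suppose that $P\in\mathcal M(Q)$. The state is deterministic between two chains, so the chains are independent under $P$. By Lemma 6.1-(b) and the Borel–Cantelli lemmas, the corresponding events $G_n$ occur infinitely often $P$-a.s. and finitely often $R$-a.s. This contradicts $P\ll R$. $\square$

6.3. **Proof of (a).** Suppose first that $\rho^*$ has the stated growth. Then $\psi(x)=\omega(\log^+x)$ is a weight and $\psi(x^2)\le C\psi(x)$. Moreover $\phi(x)$ is comparable to $x\psi(x)$ for large $x$. So $J(Q)<\infty$ implies $H(Q|R)<\infty$ and, by Theorem 2.2-(a), $J(\widehat Q)<\infty$.

Conversely, suppose that $\rho^*$ is stable, and put $\chi(x)=\phi(x)/x$ for $x\ge1$. By (b), $\chi$ is bounded below by a positive constant. In particular, $J(P)<\infty$ implies $H(P|R)<\infty$.

*Step 1: stability is uniform.* We claim that there is a constant $C$ such that, for all $S$, $R$ and $Q$ with $J(Q)<\infty$, some $P\in\mathcal M(Q)$ satisfies

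$$J(P)\le C\,(1+J(Q)). \tag{18}$$

If not, let $(S^{(n)},R^{(n)},Q^{(n)})$ be a counterexample for $C=2^n$. Take probabilities $\varepsilon_n$ proportional to $2^{-n}/(1+J(Q^{(n)}))$. On the disjoint union of the $S^{(n)}$, the law $R=\sum\varepsilon_nR^{(n)}$ is Markov, and $Q=\sum\varepsilon_nQ^{(n)}$ satisfies $J(Q)<\infty$. Every $P\in\mathcal M(Q)$ has the form $\sum\varepsilon_nP^{(n)}$ with $P^{(n)}\in\mathcal M(Q^{(n)})$. Then $J(P)=\sum\varepsilon_nJ(P^{(n)})=\infty$, which contradicts stability.

*Step 2: $\chi$ is almost nondecreasing.* By (18) and Lemma 6.1,

$$\phi(k-2)\le C\big(1+\phi(jk)/j\big),\qquad j,k\ge2 .$$

Let $1\le x\le y$. If $y\ge2(x+2)$, we take $k=x+2$ and $j=\lfloor y/k\rfloor\ge y/(2k)$, and we find $\chi(x)\le C(1+6\chi(y))$. Otherwise $y\le6x$, and $\chi(x)\le6\chi(y)$ because $\phi$ is nondecreasing. As $\chi$ is bounded below, in both cases

$$\chi(x)\le C\chi(y),\qquad1\le x\le y. \tag{19}$$

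*Step 3: $\chi$ grows slowly.* Take $x_0=0$, $T=K^2$ and $\varepsilon=1$ in Lemma 5.1, rescale to $[0,1]$, and apply (18). The law $P$ so obtained has finite relative entropy. By (15), for large $K$,

$$\frac cK\,\phi(K^2/48)\le C\big(1+\phi(C_1K)\big),$$

whence $\chi(K^2/48)\le C\chi(C_1K)$. Together with (19), this gives $\chi(x^{3/2})\le C\chi(x)$ for large $x$. Using this twice, and (19) once more, we get

$$\chi(x^2)\le C\chi(x)\quad\text{for large }x. \tag{20}$$

Finally, let $\omega(s)=\max\big(1,\max_{1\le x\le e^s}\chi(x)\big)$. This function is continuous and nondecreasing. It is comparable to $\chi(e^s)$ by (19), and so it is doubling by (20). Since $\rho^*(t)=t\log t\,\chi(\log t)$ for $t\ge e$, the proof is complete. $\square$
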